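# Query Stability Beyond Conjunctive Queries: A Dichotomy for Positive Data-Aware Business Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

A query is stable if no execution of a business process can change its answer. Savković, Marengo and Nutt classified stability of conjunctive queries over processes that only insert data. They left open queries with negation, first-order queries and aggregates. We prove a dichotomy for first-order logic with fixpoints and counting terms, where order comparisons are allowed only against constants. Call a query *maskable* if an insertion into one relation can leave its answer unchanged and hide the effect of inserting another fact. Over positive processes, stability of every unmaskable query is in PTime in data, coNP in instance and ExpTime in process complexity, as it is for conjunctive queries. Stability of every maskable query is undecidable, already for a fixed positive acyclic process in which new instances may start. For conjunctive queries with negation and for first-order queries, we also identify the decidable variants of the process model and determine their complexity.

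## 1 Introduction

A report computed from an operational database is final only if the processes that feed the database can no longer alter it. Savković, Marengo and Nutt [15] formalized this requirement as *query stability* in *monotonic data-aware business processes* (MDBPs). Their main result classifies the problem for conjunctive queries (CQs). In particular, stability over positive processes is decidable in polynomial time in the data, even though arbitrarily many new values may enter the database.

Many reports are not conjunctive. Consider a shop that records facts *Shipped*(order) and *Paid*(order). One query counts the shipped orders, and another lists the orders that are shipped but unpaid. Once the count has changed, no insertion can restore it. For the second query, the order of insertions matters. Shipping a new order changes the answer, while recording its payment and then shipping it does not. The payment *masks* the shipment.

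**Approach.** We address three questions. (1) For which queries do the bounds for positive processes remain valid? (2) What happens for the other queries? (3) How does negation in queries affect the remaining variants of MDBPs?

(1) **Unmaskable Queries.** The data, instance, process and combined upper bounds extend to all unmaskable queries of a logic with negation, fixpoints and counting. These include Datalog queries with inequalities and grouped COUNT queries over CQs. The abstraction of [15] merges fresh values, which is unsound for such queries. We keep $n$ fresh values of each kind and evaluate the query symbolically in $n$.

(2) **Maskable Queries.** Stability of every maskable query is undecidable over positive processes. Hence the class in (1) is the largest possible within our logic. If no new instances may start, masking raises data complexity from PTime to coNP-complete.

(3) **MDBP Variants.** For CQs with safe negation (CQ¬) and for first-order (FO) queries, a variant from [15] is decidable exactly if it forbids new instances. We determine the complexity of all these decidable variants.

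Sections 2 and 3 introduce the model and state the results. Sections 4–8 contain the proofs for the individual variants. Sections 9 and 10 discuss related work and conclude.

## 2 Monotonic Data-Aware Business Processes

We recall the model of [15].

**Notation.** Values come from a countably infinite set $\mathit{dom}$ and from the timestamps $\mathbb Q^+$. A database is a finite set of facts. A *comparison* relates a variable to a timestamp constant by $<$ or $\le$, and is false on $\mathit{dom}$.

**Process Model.** A process model $\mathcal P$ is a directed multigraph of *places* and *transitions* with a distinguished place *start*. Each transition $t$ carries a Boolean *execution condition* $E_t$ and a *writing rule* $W_t\colon R(\bar u)\leftarrow B_t(\bar u)$. Conditions and bodies are CQs, possibly with comparisons and safely negated atoms. They range over the database relations and a relation $\mathit{In}$, which is never written. An omitted condition is *true*.

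**Configuration.** An MDBP $\mathcal B=\langle\mathcal P,\mathcal I,D,\tau\rangle$ also has a database $D$, a current time $\tau$ and a finite set $\mathcal I$ of *running instances*. An instance $o$ occupies a place and has an immutable *record* $\rho_o=\mathit{In}(\bar c,\tau_o)$. Throughout, $m$ is the number of transitions and $k=|\mathcal I|$.

**Execution of an MDBP.** An execution is a finite sequence of steps of two kinds.

- An instance $o$ *traverses* a transition $t$ that leaves its place. This requires $E_t$ to hold in $D'\cup\{\rho_o\}$, where $D'$ is the current database. The set $W_t(D',\rho_o)$ of all facts that $W_t$ derives from $D'\cup\{\rho_o\}$ is inserted. This set may be empty.
- A *fresh instance* is put on *start*. Its record is arbitrary, except that its timestamp is at least the current time. That timestamp becomes the current time.

A database is *reachable* if some execution ends with it. Fresh instances can all be started at the beginning, sorted by timestamp. We may therefore ignore the order of their timestamps and require only that each is at least $\tau$.

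## 3 The Query Stability Problem

**Queries.** The formulas of our language $\mathcal L$ are built from relational atoms, equalities, comparisons and inequalities $s\le s'$ between counting terms. They are closed under Boolean connectives, quantifiers and inflationary fixpoints without first-order parameters. *Counting terms* are built with $+$ and $\times$ from integers and expressions $\#\bar Y.\varphi$, which count the tuples $\bar Y$ that satisfy $\varphi$.

A query $Q$ consists of a formula $\varphi(\bar X)$ and terms $s_1(\bar X),\dots,s_l(\bar X)$, with $l\ge0$. It returns $(\bar a;s_1(\bar a),\dots,s_l(\bar a))$ for each $\bar a$ that satisfies $\varphi$. Let $\Sigma_Q$ be the set of database relations in $Q$. Variables range over the *active domain*, that is, the values in $Q$ or in $\Sigma_Q$-facts. No variable ranges over the integers.

The language expresses FO, stratified Datalog and COUNT with grouping. Over $c$ values, direct evaluation takes time $(c+2)^{\mathrm{poly}(|Q|)}$.

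**Definition 1 (Query Stability).** $Q$ is *stable* in $\mathcal B$ if $Q(D')=Q(D)$ for every reachable $D'$.

**Definition 2 (Restrictions).** An MDBP is

- *positive* if it has no negated atoms;
- *fresh* if $\mathcal I$ is empty;
- *acyclic* if its graph has no cycle;
- *rowo* if no relation in a rule head occurs in a condition or body;
- *semipositive* if no relation in a rule head occurs negated;
- *closed* if fresh instances are forbidden, and *open* otherwise;
- a *singleton* if it is closed and $k=1$.

Both positive and rowo MDBPs are semipositive.

**Definition 3 (Masking).** A *block* is a finite set of facts of one relation. A query $Q$ is *maskable* if there are a database $D_0$, a block $M$ and a fact $g$ with
$$Q(D_0)=Q(D_0\cup M)=Q(D_0\cup M\cup\{g\})\neq Q(D_0\cup\{g\}).$$

**Complexity Measures.** In data, instance, process and query complexity, only $D$, $\mathcal I$, $\mathcal P$ or $Q$ varies, respectively. Upper bounds hold for every choice of the fixed components, and lower bounds for some choice. The class $\Theta^P_2$ is polynomial time with logarithmically many NP queries.

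**Theorem 4 (Dichotomy).** *Fix a query $Q$ in $\mathcal L$.*

*a) If $Q$ is unmaskable, then its stability over semipositive MDBPs, open or closed, is in PTime in data, coNP in instance and ExpTime in process complexity. Over rowo MDBPs it is in coNP in process complexity.*

*b) If $Q$ is maskable, then its stability is*

1. *undecidable in data complexity over open positive fresh acyclic MDBPs;*
2. *coNP-complete in data and coNExpTime-complete in process complexity over positive singleton MDBPs;*
3. *$\Theta_2^P$-complete in process complexity over positive acyclic rowo singleton MDBPs.*

*The ExpTime bound in a) also holds in combined complexity if the input query is promised to be unmaskable.*

Each bound in a) is attained by a CQ [15].

**Theorem 5 (Negation).** *Stability of CQ¬ and FO queries has the complexity shown in Table 1.*

| Defining restrictions | Optional restrictions | Data | Instance | Process | Query | Combined |
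|---|---|---|---|---|---|---|
| open | positive, fresh, acyclic, rowo | Undec. | – | Undec. | – | Undec. |
| closed | positive | coNP | coNP | coNExpTime | $\Pi_2^P$ / PSpace | coNExpTime |
| closed, acyclic | positive | in AC⁰ | coNP | PSpace | $\Pi_2^P$ / PSpace | PSpace |
| closed, rowo | positive, acyclic | in AC⁰ | coNP | $\Theta_2^P$ | $\Pi_2^P$ / PSpace | $\Pi_3^P$ / PSpace |

*Table 1.* A row holds under any subset of its optional restrictions. Double entries refer to CQ¬ / FO. All classes except AC⁰ indicate completeness. A dash makes no claim. Closed fresh MDBPs are omitted because they cannot make a step.

**Properties of Masking.** A chain $D_0\subseteq\dots\subseteq D_l$ of databases is *quiet* for $Q$ if each difference $D_{i+1}\setminus D_i$ is a block and all $Q(D_i)$ are equal. If $Q$ is stable, every execution yields a quiet chain.

**Lemma 6.** *$Q$ is unmaskable iff, for every quiet chain $D_0\subseteq\dots\subseteq D_l$, all $D'$ with $D_0\subseteq D'\subseteq D_l$ satisfy $Q(D')=Q(D_0)$.*

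*Proof.* If $Q$ is maskable, the chain $D_0\subseteq D_0\cup M\subseteq D_0\cup M\cup\{g\}$ violates the condition.

Let $Q$ be unmaskable and take a quiet chain. For $g\in M=D_{i+1}\setminus D_i$, Definition 3 gives $Q(D_i\cup\{g\})=Q(D_i)$. Repeating this, we refine the chain to a quiet chain that inserts one fact at a time. Two consecutive insertions $g',g$ can then be swapped without losing quietness, by Definition 3 with $M=\{g'\}$. So every order of insertion is quiet, including one that begins with $D'\setminus D_0$. ∎

**Proposition 7.**

*a) $Q$ is unmaskable if there is a partial order $\preceq$ on query results such that $D\subseteq D'$ implies $Q(D)\preceq Q(D')$.*

*b) A CQ¬ is maskable iff it is satisfiable and has both a positive and a negated relational atom.*

*c) Maskability of FO queries is undecidable.*

*Proof.* a) Apply antisymmetry to $Q(D_0)\preceq Q(D_0\cup\{g\})\preceq Q(D_0\cup M\cup\{g\})=Q(D_0)$.

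b) If the condition fails, the query is monotone or antitone, and a) applies. Otherwise, choose $D'$ with $Q(D')\ne\emptyset$ and a relation $N$ that occurs negated. Starting from $\emptyset$, insert all $N$-facts over the values of $D'$ and $Q$. Then insert $D'$, one relation at a time. The answer stays empty, so $Q$ is maskable by Lemma 6.

c) Let $\varphi$ be a sentence and $A,B$ new nullary relations. If $\varphi$ holds in no database, $\varphi\wedge A\wedge\neg B$ is constant. If $\varphi$ holds in some database, then $M=\{B\}$ and $g=A$ witness masking over it. The claim follows from Trakhtenbrot's theorem that finite satisfiability is undecidable. ∎

Part a) covers monotone and antitone queries. It also covers grouped counts of monotone formulas, because groups persist and their counts only grow. The exclusive or of two nullary facts is unmaskable although it admits no such order.

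**Races.** All lower bounds in Theorem 4 use one reduction. A *race* is an MDBP with two nullary relations *Good* and *Bad* that are initially false and occur only in rule heads. It is *winnable* if some reachable database contains *Good* but not *Bad*.

**Lemma 8.** *Let $Q$ be maskable. Every race can be transformed in polynomial time into an MDBP in which $Q$ is unstable iff the race is winnable. The transformation preserves the restrictions of Definition 2, keeps the instances, and modifies the process model and the database independently.*

*Proof.* Take $D_0,M,g$ from Definition 3. Rename the database relations of the race apart from those of $Q,D_0,M,g$. Add $D_0$ to the database, and store the tuples of $M$ and $g$ in new relations $A_M$ and $A_g$.

Let $R$ and $S$ be the relations of $M$ and $g$. With new variables $\bar Z$, replace each rule $\mathit{Bad}\leftarrow B$ by $R(\bar Z)\leftarrow B,A_M(\bar Z)$, and each rule $\mathit{Good}\leftarrow B$ by $S(\bar Z)\leftarrow B,A_g(\bar Z)$.

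The possible step sequences are unchanged. As far as $Q$ is concerned, every reachable database is one of the four in Definition 3. The answer differs from $Q(D_0)$ exactly when the race has produced *Good* but not *Bad*. ∎

## 4 Undecidable MDBPs

A positive process cannot test whether two values differ or whether a value is new. It can, however, force an instance to evaluate a rule before moving on. We use this to make an instance report every incorrect step of a computation.

**Theorem 9.** *There is a positive acyclic process model for which it is undecidable, given the database, whether the resulting open fresh race is winnable.*

*Proof.* A two-counter machine has instructions $e=(q,\mathit{op}_1,\mathit{op}_2,q')$. Each $\mathit{op}_j$ is *inc*, *dec*, *zero* or *keep*. The operation *dec* requires counter $j$ to be positive, and *zero* requires it to be $0$. It is undecidable whether a given state $q_f\neq q_0$ is reachable from $(q_0,0,0)$ [12].

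*Database.* For each instruction we store $\mathit{From}(e,q)$ and $\mathit{To}(e,q')$. We store $\mathit{Inc}_j(e)$, $\mathit{Dec}_j(e)$ or $\mathit{Zero}_j(e)$ if $\mathit{op}_j$ is that operation, and $\mathit{Keep}_j(e)$ if $\mathit{op}_j$ is *zero* or *keep*. We add $\mathit{Halt}(q_f)$, $\mathit{At}(0,q_0)$, $\mathit{Val}_1(0,0)$ and $\mathit{Val}_2(0,0)$.

*Process model.* A record $\mathit{In}(X,Y,E,T)$ proposes a step from node $X$ to node $Y$ by instruction $E$. This atom belongs to every condition and body. The graph is a path of 13 transitions. Only the first has a further condition, namely $\mathit{From}(E,S),\mathit{At}(X,S)$. The rules follow in order, with (2)–(6) occurring for $j=1$ and then for $j=2$.

$$
\begin{aligned}
&(1)& \mathit{Succ}(X,Y)&\leftarrow \mathit{true}\\
&(2)& \mathit{Val}_j(Y,V')&\leftarrow \mathit{Inc}_j(E),\mathit{Val}_j(X,V),\mathit{Succ}(V,V')\\
&(3)& \mathit{Val}_j(Y,V')&\leftarrow \mathit{Dec}_j(E),\mathit{Val}_j(X,V),\mathit{Succ}(V',V)\\
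&(4)& \mathit{Val}_j(Y,V)&\leftarrow \mathit{Keep}_j(E),\mathit{Val}_j(X,V)\\
&(5)& \mathit{Bad}&\leftarrow \mathit{Dec}_j(E),\mathit{Val}_j(X,0)\\
&(6)& \mathit{Bad}&\leftarrow \mathit{Zero}_j(E),\mathit{Val}_j(X,V),\mathit{Succ}(V',V)\\
&(7)& \mathit{At}(Y,S)&\leftarrow \mathit{To}(E,S)\\
&(8)& \mathit{Good}&\leftarrow \mathit{At}(Y,S),\mathit{Halt}(S)
\end{aligned}
$$

*A halting run wins the race.* Let $e_1,\dots,e_n$ lead to $q_f$. Choose distinct values $v_0=0,v_1,\dots,v_n$. Run instances with data $(v_{i-1},v_i,e_i)$ to completion, one after another. Instance $i$ first extends *Succ* to the path $v_0,\dots,v_i$. By induction, its only new $\mathit{Val}_j$-fact is $\mathit{Val}_j(v_i,v_c)$, where $c\le i$ is the value of counter $j$ after $i$ steps. The $v_i$ are distinct and $v_0$ has no predecessor, so (5) and (6) never fire. The last instance writes *Good*.

*Winning the race yields a halting run.* Consider an execution that does not produce *Bad*. We claim that whenever $\mathit{At}(y,q)$ is present, there are a reachable machine configuration $(q,c_1,c_2)$, a number $n\ge c_1,c_2$, and values $v_0=0,\dots,v_n=y$ such that the database contains
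$$\mathit{Succ}(v_{i-1},v_i)\quad(1\le i\le n),\qquad \mathit{Val}_j(y,v_{c_j})\quad(j=1,2).$$
The values $v_i$ need not be distinct.

Initially the claim holds with $n=0$, and witnesses persist under insertions. Suppose an instance with data $(x,y,e)$ writes $\mathit{At}(y,q')$. When it took its first transition, $\mathit{At}(x,q)$ was present for the source state $q$ of $e$. Take the witnesses for that fact at that moment, and set $v_{n+1}=y$. Rule (1) then wrote $\mathit{Succ}(v_n,v_{n+1})$.

If $\mathit{op}_j$ were *dec* with $c_j=0$, rule (5) would have fired. If it were *zero* with $c_j>0$, rule (6) would have fired with $V=v_{c_j}$ and $V'=v_{c_j-1}$. Thus $e$ is applicable and leads to a configuration $(q',c_1',c_2')$ with $c'_j\le n+1$. One of the rules (2)–(4) wrote $\mathit{Val}_j(y,v_{c'_j})$. This proves the claim.

Since *Good* requires a fact $\mathit{At}(y,q_f)$, the state $q_f$ is reachable. ∎

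Theorem 9 and Lemma 8 prove Theorem 4 b.1. For the first row of Table 1 we must also cover processes that never read what they write.

**Theorem 10.** *There is a CQ¬ with three atoms whose stability over open positive fresh acyclic rowo MDBPs is undecidable in data complexity and in process complexity.*

*Proof.* A domino system is a finite set of tiles with horizontal and vertical compatibility relations. By the Gurevich–Koryakov theorem [5, Section 3.1], no decidable set contains all systems that tile some torus and no system that fails to tile $\mathbb N^2$.

A *cell* is a pair of an identifier and a tile. Each cell variable below abbreviates two variables. A fact $\mathit{Sq}(a,b,c)$ is *legal* if the tile of $b$ may lie to the right of that of $a$, and the tile of $c$ may lie above that of $a$. The query is
$$Q\leftarrow \mathit{Sq}(A,B,C),\ \mathit{Sq}(B,E,F),\ \neg\mathit{Ok}(C,F,E).$$

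The process is a path of three transitions. An instance with record $\mathit{In}(C,F,E,U,V,W,T)$ writes $\mathit{Sq}(C,F,U)$, then $\mathit{Sq}(E,V,W)$, then $\mathit{Ok}(C,F,E)$. The first condition checks that both *Sq*-facts are legal.

The database holds the compatibility relations and a *seed* of two legal facts $\mathit{Sq}(a_0,a_1,b_0)$ and $\mathit{Sq}(a_1,a_2,b_1)$. Here $a_i$ has identifier $(i,0)$ and $b_i$ has identifier $(i,1)$. Initially $Q$ is true.

Suppose $Q$ is false in a reachable database. There, any two facts $\mathit{Sq}(a,b,c)$ and $\mathit{Sq}(b,e,f)$ are accompanied by $\mathit{Ok}(c,f,e)$, and hence by facts $\mathit{Sq}(c,f,\cdot)$ and $\mathit{Sq}(e,\cdot,\cdot)$. Facts of the second kind extend the seed to an infinite row $\mathit{Sq}(a_i,a_{i+1},b_i)$, $i\ge0$. Facts of the first kind turn every such row into a row $\mathit{Sq}(b_i,b_{i+1},c_i)$. All *Sq*-facts are legal, so iteration gives a tiling of $\mathbb N^2$.

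Conversely, suppose the system tiles a torus, whose sides we may take to be at least 3. Use positions as identifiers and read the seed off the tiling. For each position $z$, run an instance whose cells $C,F,E,U,V,W$ lie at offsets $(0,1),(1,1),(2,0),(0,2),(3,0),(2,1)$ from $z$. Then *Sq* links each cell exactly to its right and upper neighbours, and $Q$ is false.

A system has finitely many seeds. Deciding whether $Q$ is unstable for one of them would thus give a forbidden separation.

For process complexity, fix a seed with five reserved tile names. Given a system and a choice of seed tiles, add the reserved names as copies of these tiles. Replace the first transition by parallel transitions, one for each legal choice of six tiles, with these tiles as constants in the $\mathit{In}$-atom. The database is now fixed and the same argument applies. ∎

## 5 Semipositive MDBPs

Fix a semipositive MDBP $\mathcal B$ and a query $Q$ in $\mathcal L$. We first cover the reachable databases by finitely many, possibly infinite, sets of facts. We then show how to test these sets when $Q$ is unmaskable.

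**Greedy Executions.** The first step recasts the greedy executions of [15] without merging fresh values.

An *extension* is a set $\mathcal X\supseteq D$ of facts whose additional facts belong to relations in rule heads. On extensions, conditions and bodies are monotone, and each match depends on finitely many facts. A walk is *enabled* for a record $\rho$ in $\mathcal X$ if all its conditions hold in $\mathcal X\cup\{\rho\}$. A record is *admissible* if $\mathcal B$ is open and the record's timestamp is at least $\tau$.

Let $\bar p$ assign a place $p_o$ to each $o\in\mathcal I$. The operator $T_{\bar p}$ adds to $\mathcal X$ all sets $W_t(\mathcal X,\rho)$ such that

1. $\rho=\rho_o$ for some $o\in\mathcal I$, and $t$ lies on a walk from $p_o$ back to $p_o$ that is enabled for $\rho$ in $\mathcal X$; or
2. $\rho$ is admissible, and $t$ lies on a walk from *start* that is enabled for $\rho$ in $\mathcal X$.

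The set $\mathrm{cl}(\mathcal X,\bar p)=\bigcup_iT^i_{\bar p}(\mathcal X)$ is a fixpoint of $T_{\bar p}$.

The *initial state* is $(\mathrm{cl}(D,\bar p),\bar p)$, where $\bar p$ lists the initial places. In a state $(\mathcal Y,\bar p)$, a *move* $(o,t)$ is possible if some walk from $p_o$ that ends with $t$ is enabled for $\rho_o$ in $\mathcal Y$. It leads to the state
$$\bigl(\mathrm{cl}(\mathcal Y\cup W_t(\mathcal Y,\rho_o),\bar p'),\ \bar p'\bigr),$$
where $\bar p'$ is $\bar p$ with $o$ put on the target of $t$. A *limit* is the first component of a state reached by at most $mk$ moves.

Call a set $\mathcal Y\supseteq D$ *attainable* if each of its finite subsets is contained in a reachable database.

**Lemma 11.** *Every limit is attainable, and every reachable database is contained in a limit.*

*Proof.* For the first claim, consider this property of a pair $(\mathcal X,\bar p)$: for every finite subset of $\mathcal X$, some execution ends with a database containing it and with the running instances at $\bar p$. The property holds for $D$ with the initial places. It passes to unions of increasing chains.

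It is also preserved by $T_{\bar p}$. A finite subset of $T_{\bar p}(\mathcal X)$ is justified by finitely many walks and finitely many facts of $\mathcal X$. First reach a database containing those facts. Then perform the walks in turn, using a fresh instance for each walk of the second kind. By monotonicity the walks are enabled and write at least the required facts. The running instances end at $\bar p$ again. A move preserves the property by the same argument, with one walk that ends at the new place.

For the second claim, follow an execution and maintain a state $(\mathcal Y,\bar p)$ with two invariants.

- The current database is contained in $\mathcal Y$.
- Each $o\in\mathcal I$ is located on a possibly empty walk from $p_o$ to $p_o$ that is enabled for $\rho_o$ in $\mathcal Y$.

The initial state satisfies both. By the first invariant, every transition that an instance has traversed, or is about to traverse, is enabled for its record in $\mathcal Y$. In particular, fresh instances write only facts of the fixpoint $\mathcal Y$.

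Let $o\in\mathcal I$ traverse $t$. If $t$ lies on an enabled walk from $p_o$ to $p_o$, keep the state. Otherwise make the move $(o,t)$, which is possible by the second invariant. In both cases the invariants are preserved.

If $o$ has traversed $t$ before, it has walked from the target of $t$ back to its source. With the second invariant, this puts $t$ on an enabled walk from $p_o$ to $p_o$. Hence each pair $(o,t)$ causes at most one move. ∎

**Abstraction Principle.** Let $K$ be the set of values in $\mathcal B$ and $Q$, including $\tau$. The remaining values fall into at most $|K|+2$ infinite *colours*: the set $\mathit{dom}\setminus K$, and the open intervals into which $K$ cuts $\mathbb Q^+$.

Let $G$ be the group of permutations that fix $K$ pointwise and preserve every colour. They need not preserve order. A set is *invariant* if it is a union of $G$-orbits. The orbit of a tuple is specified by its entries from $K$, the colours of its other entries, and the equalities among them. We represent invariant sets by lists of orbits.

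Enumerate each colour, and let $\Omega_n$ consist of $K$ and the first $n$ values of every colour. For a set $\mathcal Z$ of facts, $\mathcal Z[n]$ denotes its restriction to $\Omega_n$. Every finite subset of $\mathcal Z$ lies in $\mathcal Z[n]$ for all large $n$. Every orbit of $w$-tuples meets $\Omega_w^w$, so the number of these orbits is at most
$$N_w=\bigl(|K|+w(|K|+2)\bigr)^w.$$

The group $G$ preserves $D$, the records of running instances, admissibility and all comparisons. Thus every stage in the construction of a limit is invariant.

These stages can be computed on orbits. Choose $w=O(|\mathcal P|)$ to bound the arities in $\mathcal P$ and the length of a record together with an assignment for one condition or rule. The orbit of such a combined tuple determines the truth of each literal and the orbit of the head. Enumerating these orbits gives, for each orbit of records, the enabled transitions and the orbits they write. The walks in the definition of $T_{\bar p}$ are then found by graph reachability. Each round before the fixpoint adds an orbit of facts. So, given at most $mk$ moves, we can check them and compute their limit in time polynomial in $|\mathcal B|+|Q|+N_w$.

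**Lemma 12 (Symbolic Evaluation).** *Let $\mathcal Z$ be an invariant set of facts over a finite schema. Either $Q(\mathcal Z[n])=Q(D)$ for all large $n$, or $Q(\mathcal Z[n])\ne Q(D)$ for all large $n$. From the $\Sigma_Q$-parts of $\mathcal Z$ and $D$, one can decide which holds in time $(|K|+|Q|)^{\mathrm{poly}(|Q|)}$.*

*Proof.* Let $A$ be the invariant set of values that occur in $Q$ or in $\Sigma_Q$-facts of $\mathcal Z$. Suppose $n$ is at least the largest arity. A fact containing $a\in\Omega_n$ can then be mapped into $\Omega_n$ by an element of $G$ that fixes $a$. So the active domain of $\mathcal Z[n]$ is $A\cap\Omega_n$.

By induction, we compute the following objects, each of which is correct in $\mathcal Z[n]$ for all large $n$.

- For a subformula, we compute an invariant set of tuples over $A$ whose restriction to $\Omega_n$ is the set of satisfying tuples.
- For a term and an orbit $O$ of assignments over $A$, we compute a polynomial $f_O$ with integer coefficients. The term has value $f_O(n)$ on all members of $O$ over $\Omega_n$.

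In the induction, free relation variables denote restrictions of given invariant sets.

Relational atoms, equalities, comparisons, connectives, integers, sums and products are immediate. Consider $\#\bar Y.\psi$ and a tuple $\bar a\in O$ over $\Omega_n$. Let $O'$ be an orbit of longer tuples that projects to $O$. Let $u_\gamma$ and $v_\gamma$ be the numbers of distinct values of colour $\gamma$ in members of $O$ and $O'$, respectively. The number of tuples $\bar b$ over $\Omega_n$ with $(\bar a,\bar b)\in O'$ is
$$\prod_\gamma\ \prod_{i=u_\gamma}^{v_\gamma-1}(n-i).$$
Summing over the orbits $O'$ that satisfy $\psi$ gives $f_O$.

For large $n$, an inequality $s\le s'$ holds on $O$ iff the polynomial for $s'-s$ is zero or has a positive leading coefficient. The formula $\exists Y\psi$ is equivalent to $1\le\#Y.\psi$. For a fixpoint, apply the induction hypothesis stage by stage. Each stage before termination adds an orbit. Only finitely many stages occur, so all of them are correct at once for large $n$.

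Now inspect the orbits that satisfy the formula of $Q$. Suppose one of them involves a value outside $K$, or has a nonconstant polynomial for an output term. Then the answer differs from $Q(D)$ for all large $n$. Otherwise the answer is eventually an explicit finite set, which we compare with $Q(D)$.

Tuple lengths, degrees and the nesting depth of fixpoints are at most $|Q|$. Each fixpoint needs at most $N_{|Q|}+1$ rounds. Coefficients have a number of bits polynomial in $|Q|$ and $\log(|K|+2)$. This gives the time bound. ∎

**Stability Test.** Call a set $\mathcal Y\supseteq D$ *harmless* if $Q(D')=Q(D)$ for every finite $D'$ with $D\subseteq D'\subseteq\mathcal Y$. Let $\Sigma_Q=\{R_1,\dots,R_r\}$. Let $\mathcal Y^j$ consist of $D$ and the facts of $\mathcal Y$ in $R_1,\dots,R_j$.

**Lemma 13.** *Let $Q$ be unmaskable.*

*a) If $Q$ is stable, every attainable set is harmless.*

*b) A set $\mathcal Y\supseteq D$ is harmless iff $Q(\mathcal Y^j[n])=Q(D)$ for all $j\le r$ and all large $n$.*

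*Proof.* a) A finite $D'$ between $D$ and an attainable set is contained in a reachable database. The execution leading there yields a quiet chain, so Lemma 6 applies.

b) Necessity is clear. For sufficiency, take a finite $D'$ between $D$ and $\mathcal Y$. Choose $n$ so large that $D'\subseteq\mathcal Y[n]$ and all the equalities hold. Then $D=\mathcal Y^0[n]\subseteq\dots\subseteq\mathcal Y^r[n]$ is quiet. The database $D'\cap\mathcal Y^r[n]$ lies between its ends and has the same $\Sigma_Q$-facts as $D'$. Lemma 6 gives $Q(D')=Q(D)$. ∎

Lemmas 11 and 13 a) yield the following characterization.

**Theorem 14.** *An unmaskable query is stable in a semipositive MDBP iff all limits are harmless.*

**Complexity.** Lemmas 12 and 13 b) decide whether an invariant set is harmless. There are at most $(mk+1)^{mk}$ sequences of moves to consider. For fixed $\mathcal P$ and $Q$, each is processed in polynomial time.

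If $\mathcal I$ is also fixed, the number of sequences is constant, so data complexity is in PTime. If $\mathcal I$ varies, we guess a sequence whose limit is not harmless, so instance complexity is in coNP. In general there are exponentially many sequences, each processed in exponential time. This proves all upper bounds for unmaskable queries in Theorem 4, except the rowo bound, which follows in Section 8.

The construction also measures instability.

**Corollary 15.** *For a monotone query in $\mathcal L$ without output terms and a semipositive MDBP, the supremum of the number of new answers, possibly $\infty$, is computable in polynomial time in the data.*

*Proof.* By monotonicity and Lemma 11, the supremum is $\max_{\mathcal Y}\lim_n|Q(\mathcal Y[n])|-|Q(D)|$, where $\mathcal Y$ ranges over the limits. The proof of Lemma 12, applied to $\#\bar X.\varphi$, computes the polynomial that eventually equals $|Q(\mathcal Y[n])|$. ∎

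## 6 Closed MDBPs

Without fresh instances, masking no longer causes undecidability. It does allow a single instance to guess a truth assignment.

Several reductions use a fixed database containing $\mathit{Bit}(0)$, $\mathit{Bit}(1)$ and the truth table of *Nand*. For a circuit $\gamma$, let $[\gamma]$ be the conjunction with one *Bit*-atom per wire and one *Nand*-atom per gate, with the output wire set to 1. Its matches correspond to the inputs that $\gamma$ accepts.

**Lemma 16.** *Winnability of positive singleton races is NP-hard in data and NExpTime-hard in process complexity.*

*Proof.* Take a CNF formula with variables $x_1,\dots,x_n$ and clauses $1,\dots,h$. Introduce an auxiliary empty clause $0$. Build a graph on the pairs $(c,i)$ with $0\le c\le h$ and $0\le i\le n$. For $b\in\{0,1\}$, the relation $\mathit{Edge}_b$ leads from $(c,i-1)$ to $(c,i)$ iff setting $x_i=b$ makes no literal of $c$ true. Initially *Reach* contains all $(c,0)$. The relation *Acc* contains $(0,n)$, and *Rej* contains all $(c,n)$ with $c\ge1$.

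The instance begins at a place with two loops, which have the rules
$$\mathit{Reach}(Y)\leftarrow\mathit{Reach}(X),\mathit{Edge}_b(X,Y)\qquad(b=0,1).$$
It can leave along a path of two transitions, with the rules
$$\mathit{Bad}\leftarrow\mathit{Reach}(X),\mathit{Rej}(X)\qquad\text{and then}\qquad\mathit{Good}\leftarrow\mathit{Reach}(X),\mathit{Acc}(X).$$

After loops $b_1\cdots b_l$, a vertex $(c,i)$ is in *Reach* iff some subsequence of $b_1\cdots b_l$ labels a path from $(c,0)$ to $(c,i)$. If *Good* is produced, then $l\ge n$. If moreover *Bad* is not produced, the assignment $b_1\cdots b_n$ satisfies every clause $c\ge1$. Conversely, taking exactly the $n$ loops of a satisfying assignment and then leaving wins the race.

For process complexity we use Succinct 3SAT, in which a circuit computes the literals of a clause from its binary index. This problem is NExpTime-complete [13, Section 20.1]. With vertices coded as bit tuples, the relations $\mathit{Edge}_b$, *Acc*, *Rej* and the initial *Reach* have circuits of polynomial size. Replace each atom of $\mathit{Edge}_b$, *Acc* or *Rej* by the conjunction $[\gamma]$ of its circuit. Let a new first transition initialize *Reach* in the same way. The database is now fixed. ∎

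**Data, Instance and Process Complexity.** For upper bounds we shorten executions as in [15]. Let $F$ be the number of facts that can be formed from the written relations and the values of a closed MDBP. At most $F$ steps change the database. Within a stretch of other steps, we can delete all cycles from the walk of each instance, which leaves at most $mk$ steps. Hence executions of length $(F+1)(mk+1)$ suffice.

We guess such an execution and evaluate $Q$. For all queries in $\mathcal L$, this puts stability in coNP if $\mathcal P$ and $Q$ are fixed, and in coNExpTime in general. With Lemmas 8 and 16, this proves Theorem 4 b.2.

The CQ¬ $Q\leftarrow A,\neg B$ is maskable, so the data, process and combined entries in the second row of Table 1 follow. Instance hardness for all closed rows is shown in Lemma 18.

**Query Complexity.** A fixed closed MDBP has a fixed finite set of reachable databases $D'$. For CQ¬, membership in $Q(D')$ is in NP, so testing $Q(D')=Q(D)$ is in $\Pi_2^P$. Stability is $\Pi_2^P$-hard in query complexity already for CQs over positive acyclic rowo singletons [15].

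For FO the test is in PSpace. For hardness, let a single transition write a new nullary fact $A$. Let $\varphi$ express a quantified Boolean formula over *Bit*. Then $A\wedge\varphi$ is unstable iff the formula is true. This settles query complexity in all closed rows.

## 7 Acyclic Closed MDBPs

**Lemma 17.** *Stability of FO queries over closed MDBPs that are acyclic or rowo is in AC⁰ in data and in PSpace in combined complexity.*

*Proof.* In the acyclic case, executions have at most $mk$ steps. In the rowo case, the final database depends only on the set of transitions that each instance traverses. Keep the first traversal of each transition and delete the cycles between consecutive first traversals. This leaves at most $m^2$ steps per instance.

For data complexity there are thus constantly many candidate step sequences. For each of them, executability and the resulting relations are FO-definable over $D$, by induction on the steps. Comparisons with the fixed constants act as fixed unary predicates. So stability is expressed by one FO sentence.

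For combined complexity, guess a step sequence of polynomial length. To decide whether a fact is present after step $i$, enumerate the assignments for the rule of that step and recurse to step $i-1$. Both the depth and the space per level are polynomial. With this subroutine, we check the conditions and compare the two query results tuple by tuple in polynomial space. ∎

Stability of a fixed CQ over positive acyclic singletons is PSpace-hard in process complexity [15]. This gives the two PSpace entries in the third row.

## 8 Read-Only-Write-Only MDBPs

In a rowo MDBP, all conditions and bodies can be evaluated over the initial database. The statements "$t$ is enabled for $\rho$" and "$f\in W_t(D,\rho)$" are in NP, with assignments as certificates. As in Lemma 17, walks of length $m^2$ suffice.

**Process Complexity of Unmaskable Queries.** Fix an unmaskable $Q$. There are polynomially many orbits of $\Sigma_Q$-facts. To show instability, guess

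- an enabled walk for each running instance;
- a set of orbits of $\Sigma_Q$-facts;
- for each such orbit, a member that is written on one of these walks, or on an enabled walk from *start* with an admissible record.

Guess the certificates for all these statements as well. Let $\mathcal Y$ be the union of $D$ and the orbits. Accept if $\mathcal Y$ is not harmless, which takes polynomial time by Lemmas 12 and 13 b).

The set $\mathcal Y$ is attainable. Facts written by running instances use only values of $K$, so their orbits are singletons. The walk of a fresh instance can be repeated with any $G$-image of its record, and instances do not interact. By Lemma 13 a), acceptance therefore implies instability.

Conversely, if $Q(D')\ne Q(D)$ for a reachable $D'$, the orbits of the new $\Sigma_Q$-facts of $D'$ lead to acceptance. This completes the proof of Theorem 4 a).

**Process Complexity of Maskable Queries.** Fix any $Q$ in $\mathcal L$ and let $\mathcal B$ be closed and rowo. Only polynomially many of the NP statements above concern running instances and $\Sigma_Q$-facts over $K$. We apply the census technique [8]. Binary search with logarithmically many NP queries finds the number of true statements. One last NP query guesses that many statements with certificates, and thereby knows exactly which are true. It then guesses the walks, computes the resulting $\Sigma_Q$-facts and evaluates $Q$. So stability is in $\Theta_2^P$.

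For hardness we use Wagner's theorem [16]. Given circuits $\gamma_1,\dots,\gamma_{2h}$ among which the satisfiable ones form a prefix, it is $\Theta_2^P$-hard to decide whether this prefix has odd length. Give a single instance the choice of $h$ disjoint paths. Path $i$ has the rule $\mathit{Bad}\leftarrow[\gamma_{2i}]$, followed by $\mathit{Good}\leftarrow[\gamma_{2i-1}]$. This positive acyclic rowo race is winnable iff the prefix has odd length. Since $\Theta_2^P$ is closed under complement, Lemma 8 proves Theorem 4 b.3 and the process entry in the last row.

**Instance Complexity.**

**Lemma 18.** *Stability of $Q\leftarrow\mathit{Need}(X),\neg\mathit{Sat}(X)$ over closed positive acyclic rowo MDBPs is coNP-hard in instance complexity.*

*Proof.* CNF satisfiability remains NP-complete if each literal occurs in at most two clauses [13, Section 9.2]. Number the clauses $1,\dots,h$, and let $c^+$ be the cyclic successor of $c$. Use $0$ for padding, with $0^+=0$. The database is $\{\mathit{Need}(1)\}$, so $Q$ is initially true.

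Each variable has one instance at *start*. For each truth value, its record lists the two clauses $c,d$ satisfied by that value, padded if necessary, together with $c^+$ and $d^+$. The process has one path per truth value. It writes $\mathit{Need}(c^+)$, $\mathit{Need}(d^+)$, $\mathit{Sat}(c)$ and $\mathit{Sat}(d)$, in this order.

Completing the paths of a satisfying assignment makes $Q$ false. Conversely, if $Q$ is false in a reachable database, then there $\mathit{Need}(c)$ implies $\mathit{Sat}(c)$, which implies $\mathit{Need}(c^+)$. So every clause is in *Sat*, and the chosen paths define a partial assignment that satisfies all clauses. ∎

**Combined Complexity.** For FO, PSpace-completeness follows from Lemma 17 and the query complexity. The next lemma completes the proof of Theorem 5.

**Lemma 19.** *Stability of CQ¬ over closed rowo MDBPs is $\Pi_3^P$-complete. Hardness holds for positive acyclic rowo singletons.*

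*Proof.* To show instability, guess enabled walks and a tuple $\bar a$. Let $D'$ be the database these walks produce. Membership of a fact in $D'$ is in NP, so $\bar a\in Q(D')$ is a $\Sigma_2^P$ statement. A $\Sigma_2^P$ oracle thus tells whether $Q(D)$ and $Q(D')$ disagree on $\bar a$. Hence instability is in $\Sigma_3^P$.

For hardness, take a formula $\exists x_1\cdots x_n\,\forall\bar y\,\exists\bar z\ \gamma$. The instance first applies $\mathit{Ok}(\bar X,\bar Y)\leftarrow[\gamma](\bar X,\bar Y,\bar Z)$. Then, for $i=1,\dots,n$, it chooses between parallel transitions that write $F_i(0)$ and $F_i(1)$. The query has a *Bit*-atom for each of its variables, and the atoms
$$\neg F_1(X_1),\ \dots,\ \neg F_n(X_n),\ \neg\mathit{Ok}(\bar X,\bar Y).$$
It is initially true.

In every reachable database, some bit tuple $\bar x$ avoids all the $F_i$. If the query is false there, $\mathit{Ok}(\bar x,\bar y)$ holds for all $\bar y$, so the formula is true. Conversely, given a witness $\bar x$, writing $F_i(1-x_i)$ for all $i$ makes the query false. ∎

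## 9 Related Work

The closest work is [15], from which we take the model, the variants, greedy executions and the bounds on the length of closed executions. Its appendix observes that negation on unwritten relations can be accommodated. Its results concern CQs, and its undecidability proof relies on negation in the process. We know of no later classification of stability in MDBPs for richer queries.

In distributed databases, the CALM theorem relates monotonicity to coordination-free evaluation [2]. Power, Koutris and Hellerstein [14] study *free termination*, which asks whether future updates can change an answer. They give algebraic conditions, including ones for monotone and antitone queries, and algorithms for finite state spaces. Here the updates come from an infinite-state process that is part of the problem.

In parameterized verification, reachability for unboundedly many register machines becomes undecidable when generated values are guaranteed to be new [1]. Theorem 9 needs neither this guarantee nor disequality tests, but it uses a shared relational database.

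In ontology-based query answering, safe negation is a known source of undecidability [7, 11]. As in that work, Theorem 10 reads a false CQ¬ as a dependency that the database must satisfy.

Several techniques are borrowed. Finite representations of invariant relations are familiar from constraint databases [9] and nominal sets [4]. Our counting terms follow [10]. Polynomial counts on sequences of symmetric structures are studied in [6]. The graph in Lemma 16 is the usual automaton for falsifying assignments, and its use with subsequences parallels the coNP-hardness of comparing subword and superword closures [3].

## 10 Discussion and Conclusion

**Discussion.** Masking is a property of the query alone. It has a simple test for CQ¬, while no test exists for FO (Proposition 7). The algorithm of Section 5 terminates on every query in $\mathcal L$, but its verdict is guaranteed only for unmaskable ones.

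**Contributions.** (1) We characterized the queries in $\mathcal L$ whose stability over positive MDBPs is decidable. All of them obey the data, instance and process bounds known for CQs. (2) We answered the question of [15] on CQ¬ and FO queries by identifying the decidable variants and their complexity. (3) For semipositive MDBPs, we decided stability of grouped counts over monotone formulas and computed the maximal number of new answers to monotone queries.

**Open Questions.** We have not characterized the individual queries that are decidable over open rowo MDBPs, nor classified the two blank entries of Table 1. Aggregates such as SUM and order comparisons between variables break the symmetry used in Lemma 12. It remains to determine how far the dichotomy extends to them.
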